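# Random Hyperbolic Quadratic Eigenvalue Problems: Ritz Values, Volumes, and the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The eigenvalues of a hyperbolic quadratic eigenvalue problem (HQEP) come in two types, and the Ritz values of each type interlace like those of a Hermitian matrix. We ask how the two types are related in a typical HQEP. To this end we weight monic hyperbolic matrix polynomials by Lebesgue measure on their coefficients times a function of the spectrum. For complex Hermitian coefficients and any degree, we prove that, given the spectrum, the Ritz values of different types from a fixed nested sequence of subspaces are independent and uniformly distributed subject to interlacing. A Weyl integration formula follows, whose density is that of an Angelesco ensemble. For real symmetric coefficients we also find the joint density of the Ritz values, and independence can fail. For degree two, over both fields, we evaluate a Selberg type integral that gives the exact volume of the set of monic overdamped quadratics with spectrum in $[-1,0]$. In the Gaussian ensemble of monic hyperbolic quadratics of order $n$, the gap between the two types has mean $\sqrt{2\pi/(n(n+1))}$, and the smallest discriminant is exponentially distributed.

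**Key words.** Hyperbolic quadratic eigenvalue problem, Ritz value, Cauchy interlacing inequality, Weyl integration formula, Angelesco ensemble, Selberg integral

**AMS subject classifications.** 15A22, 15A42, 15B52, 33B15, 60B20

## 1 Introduction

Much of the theory of the Hermitian eigenvalue problem carries over to

$$Q(\lambda)x=(\lambda^2A+\lambda B+C)x=0\tag{1.1}$$

when (1.1) is *hyperbolic*, that is, when $A,B,C$ are Hermitian of order $n$, $A\succ0$, and

$$\varsigma(x)^2:=(x^{\rm H}Bx)^2-4(x^{\rm H}Ax)(x^{\rm H}Cx)>0\quad\text{for all }0\ne x\in\mathbb C^n .$$

The eigenvalues are then real and split into a neg-type and a pos-type group,
$$\lambda_1^-\le\dots\le\lambda_n^-<\lambda_1^+\le\dots\le\lambda_n^+ .$$
Each group obeys min-max principles [8] and Cauchy interlacing [20]. Liang and Li [14] added Wielandt–Lidskii principles, perturbation bounds, and a Rayleigh–Ritz theory. Their variational results treat one type at a time. The separation of the types enters their perturbation bounds through two numbers, which for $A=I$ are

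$$\gamma=\lambda_1^+-\lambda_n^-,\qquad \varsigma_{\min}=\min_{\|x\|_2=1}\varsigma(x).\tag{1.2}$$

The Hermitian problem also has an exact measure theory. Under Lebesgue measure, the eigenvalues of a complex Hermitian matrix have the squared Vandermonde determinant as their density. Given the eigenvalues, its Ritz values are uniform subject to interlacing [6]. This suggests a question that seems not to have been asked:

*What are the eigenvalues and Ritz values of a typical HQEP? In particular, do the Ritz values of one type carry information about the other type, and how far apart are the two types?*

For monic hyperbolic matrix polynomials of any degree $d$, which have $d$ types, we will

- find the joint density of all nested Ritz values, over $\mathbb R$ and over $\mathbb C$, and parametrize the polynomials having prescribed strictly interlacing Ritz values (Theorem 3.1);
- show that over $\mathbb C$ the $d$ types of Ritz values are independent given the spectrum, and derive a Weyl integration formula (Theorem 3.2).

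For monic hyperbolic quadratics, over both fields, we will

- evaluate a Selberg type integral, and with it the volume of the overdamped quadratics with spectrum in $[-1,0]$ (Theorem 4.1 and its corollaries);
- obtain the exact laws of $\lambda_1^+$ and $\varsigma_{\min}$, and the exact mean of $\gamma$, in the Gaussian ensemble (Theorem 4.2).

The closest earlier result on Ritz values is due to Azizov, Dijksma, Förster, and Jonas [4]. They showed that block-interlacing data are realized by some monic (weakly) hyperbolic quadratic and one compression of codimension one. For strictly interlacing data, Theorem 3.1 finds all solutions, at all levels and in all degrees, together with their measure. Its case $d=1$ is in [6, 17]. We use the bordering method of those papers, which is closely related to Anderson's proof [2] of Selberg's formula. Zeros of leading minors also serve as coordinates for matrix polynomials in the theory of Yangians [11].

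Studies of random matrix polynomials such as [3, 5, 18] concern average conditioning and limiting spectra, without a hyperbolicity constraint. Angelesco ensembles were defined by Kuijlaars [13] as point processes attached to multiple orthogonal polynomials. Here they appear as eigenvalue distributions. For $n=1$ our integral is a case of Selberg's [19], which Akiyama and Pethő [1] used to measure sets of scalar polynomials. For $n\ge2$ we have not found it in the literature.

Section 2 prepares the facts we need on hyperbolic polynomials. Section 3 treats Ritz values and eigenvalues in any degree, and section 4 treats volumes and the gap for quadratics. Section 5 checks the two main formulas against each other in an example. Section 6 lists what remains open.

**Notation.** $\mathbb F$ is $\mathbb R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$). $\mathbb H_n$ is the space of $n\times n$ Hermitian matrices over $\mathbb F$. Its real dimension is $N=n\nu$, where $\nu=1+\beta(n-1)/2$. Lebesgue measure on $\mathbb H_n$ is taken in the diagonal entries and the real components of the entries above the diagonal. $X\succ0$ means that $X$ is positive definite. We write $\Delta(x)=\prod_{i<l}(x_l-x_i)$ and $[s]_+=\max\{s,0\}$. $\mathrm{Be}(p,q)$ is Euler's beta function. All test functions are nonnegative and Borel measurable.

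## 2 Hyperbolic matrix polynomials

Let
$$P(\lambda)=\lambda^dI_n+\lambda^{d-1}A_{d-1}+\dots+A_0,\qquad A_k\in\mathbb H_n .$$

**Definition 2.1.** $P$ is *hyperbolic* if $x^{\rm H}P(\lambda)x$ has $d$ distinct real zeros for every nonzero $x\in\mathbb C^n$. The set of such $P$ is $\mathcal H_{n,d}$, and $dP=dA_0\cdots dA_{d-1}$.

We use the following known characterization; see [15, §31] and [12]. It shows that $\mathcal H_{n,d}$ is open.

**Theorem 2.1.** *$P$ is hyperbolic if and only if there are real $t_1<\dots<t_{d-1}$ such that $(-1)^{d-j}P(t_j)\succ0$ for all $j$.*

We call such $t_j$ *separators*, and set $t_0=-\infty$ and $t_d=+\infty$. The next lemma is standard.

**Lemma 2.1.** *Let $P\in\mathcal H_{n,d}$.*

1. *$\det P$ has exactly $n$ zeros $\lambda_1^{(j)}\le\dots\le\lambda_n^{(j)}$ in $(t_{j-1},t_j)$. They are called the eigenvalues of type $j$.*
2. *$(-1)^{d-j}P(t)\succ0$ for all $t\in(\lambda_n^{(j)},\lambda_1^{(j+1)})$.*
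3. *If $\mu$ is of type $j$, $P(\mu)u=0$, and $u\ne0$, then $(-1)^{d-j}u^{\rm H}P'(\mu)u>0$.*

*Proof.* Each of the $n$ ordered eigenvalues of the Hermitian matrix $P(t)$ changes sign as $t$ crosses $(t_{j-1},t_j)$. The order of a zero $t$ of $\det P$ is at least $\dim\ker P(t)$, so the interval contains at least $n$ zeros. Since $\deg\det P=dn$, item 1 follows. The interval in item 2 contains $t_j$ and no zero of $\det P$, so the inertia of $P(t)$ is constant on it. For item 3, $u^{\rm H}P(\lambda)u$ has exactly one zero in each $(t_{j-1},t_j)$. This zero is simple, and the sign to its right is $(-1)^{d-j}$. ∎

We write $\boldsymbol\lambda(P)=(\lambda^{(1)},\dots,\lambda^{(d)})\in\mathbb R^{dn}$ for the increasing vector of eigenvalues. Every vector in $\mathbb R^{dk}$ will be split in this way into $d$ consecutive blocks of length $k$. For $d=2$, types 1 and 2 are the neg-type and the pos-type.

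The following lemma is what makes our Jacobians computable. For $d=2$, its matrix $Z$ is the eigenvector matrix of [14, Theorem 2.5], up to the order of the columns.

**Lemma 2.2.** *Let $P\in\mathcal H_{m,d}$ have distinct eigenvalues $\mu_1<\dots<\mu_{dm}$. Put $\epsilon_i=(-1)^{d-j}$ if $\mu_i$ is of type $j$, and scale the eigenvectors $u_i\in\mathbb F^m$ so that $u_i^{\rm H}P'(\mu_i)u_i=\epsilon_i$. Then*

$$P(\lambda)^{-1}=\sum_{i=1}^{dm}\frac{\epsilon_iu_iu_i^{\rm H}}{\lambda-\mu_i},\tag{2.1}$$

*and the $dm\times dm$ matrix $Z$ whose $i$th column stacks $u_i,\mu_iu_i,\dots,\mu_i^{d-1}u_i$ satisfies $|\det Z|=1$.*

*Proof.* The poles of $P^{-1}$ are simple. The residue at $\mu_i$ is annihilated by $P(\mu_i)$ on both sides, so it equals $c_iu_iu_i^{\rm H}$ for a scalar $c_i$. Letting $\lambda\to\mu_i$ in $u_i^{\rm H}P(\lambda)P(\lambda)^{-1}=u_i^{\rm H}$ gives $c_i\epsilon_i=1$. Since $P^{-1}$ vanishes at infinity, (2.1) follows.

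Now compare (2.1) with $P(\lambda)^{-1}=\lambda^{-d}I+O(\lambda^{-d-1})$. The moments $M_k=\sum_i\epsilon_i\mu_i^ku_iu_i^{\rm H}$ vanish for $k\le d-2$, and $M_{d-1}=I$. Hence
$$Z\operatorname{diag}(\epsilon_i)Z^{\rm H}=[M_{k+l}]_{k,l=0}^{d-1}$$
is block anti-triangular with identity blocks on the anti-diagonal. Its determinant is $\pm1$. ∎

## 3 Distribution of Ritz values and eigenvalues

### 3.1 Main results

The leading $k\times k$ block $P_k$ of $P\in\mathcal H_{n,d}$ is hyperbolic, with the same separators. Its eigenvalues $\boldsymbol\mu_k(P)=\boldsymbol\lambda(P_k)\in\mathbb R^{dk}$ are the Ritz values of $P$ from $\operatorname{span}\{e_1,\dots,e_k\}$.

For $y\in\mathbb R^m$ and $x\in\mathbb R^{m+1}$, write $y\lhd x$ if $x_1<y_1<x_2<\dots<y_m<x_{m+1}$. For strictly increasing $\boldsymbol\mu\in\mathbb R^{dm}$, define

$$\mathcal I(\boldsymbol\mu)=\{\hat{\boldsymbol\mu}\in\mathbb R^{d(m+1)}\text{ strictly increasing}:\ \mu^{(j)}\lhd\hat\mu^{(j)}\text{ for }1\le j\le d\},$$

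$$R(\boldsymbol\mu,\hat{\boldsymbol\mu})=\Delta(\boldsymbol\mu)^{-2}\prod_{i=1}^{dm}\prod_{l=1}^{d(m+1)}|\hat\mu_l-\mu_i| .$$

A *pattern* is a sequence $(\boldsymbol\mu_1,\dots,\boldsymbol\mu_n)$ of strictly increasing vectors $\boldsymbol\mu_k\in\mathbb R^{dk}$ with $\boldsymbol\mu_{k+1}\in\mathcal I(\boldsymbol\mu_k)$. Let $\mathcal G$ be the set of patterns, and set $\kappa_1=1$ and $\kappa_2=\pi$.

**Theorem 3.1.** *Let $n,d\ge1$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$.*

1. *Every pattern is the sequence of Ritz values of some $P\in\mathcal H_{n,d}$. The set of all such $P$ is parametrized bijectively by $dn(n-1)/2$ arbitrary scalars of modulus one in $\mathbb F$.*
2. *For every $f$,*

$$\int_{\mathcal H_{n,d}}f(\boldsymbol\mu_1(P),\dots,\boldsymbol\mu_n(P))\,dP=\kappa_\beta^{dn(n-1)/2}\int_{\mathcal G}f\cdot\Delta(\boldsymbol\mu_n)\prod_{k=1}^{n-1}R(\boldsymbol\mu_k,\boldsymbol\mu_{k+1})^{\beta/2-1}\,d\boldsymbol\mu_1\cdots d\boldsymbol\mu_n .\tag{3.1}$$

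For $\beta=2$, the density in (3.1) depends on $\boldsymbol\mu_n$ alone. To state the consequences, define the Gelfand–Tsetlin polytope of a strictly increasing $x\in\mathbb R^n$ by
$$\mathrm{GT}(x)=\{(y_1,\dots,y_{n-1}):y_k\in\mathbb R^k,\ y_1\lhd\dots\lhd y_{n-1}\lhd x\}.$$

**Theorem 3.2.** *Let $\mathbb F=\mathbb C$ and $c_n=\pi^{n(n-1)/2}/\prod_{k=0}^{n-1}k!$. For every $g$,*

$$\int_{\mathcal H_{n,d}}g(\boldsymbol\lambda(P))\,dP=c_n^d\int g(\boldsymbol\lambda)\prod_{j=1}^d\Delta(\lambda^{(j)})^2\prod_{j<k}\ \prod_{i,l=1}^n\big(\lambda^{(k)}_l-\lambda^{(j)}_i\big)\,d\boldsymbol\lambda,\tag{3.2}$$

*where the right-hand integral is over increasing $\boldsymbol\lambda\in\mathbb R^{dn}$. Suppose further that $P$ is random with a density of the form $g(\boldsymbol\lambda(P))$ on $\mathcal H_{n,d}$. Then, conditionally on $\boldsymbol\lambda(P)=\boldsymbol\lambda$, the following hold.*

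1. *The $d$ arrays of Ritz values $(\mu_1^{(j)},\dots,\mu_{n-1}^{(j)})$, $1\le j\le d$, are independent, and the $j$th is uniform on $\mathrm{GT}(\lambda^{(j)})$.*
2. *These arrays have the joint law of the Ritz values of the Hermitian matrices $H_j=V_j\operatorname{diag}(\lambda^{(j)})V_j^{\rm H}$, where $V_1,\dots,V_d$ are independent Haar unitary matrices.*
3. *The coefficient $A_{d-1}$ has the law of $-(H_1+\dots+H_d)$.*

By (3.2), eigenvalues of the same type repel with exponent 2, and eigenvalues of different types repel with exponent 1. This is the interaction in an Angelesco ensemble.

**Corollary 3.1.** *Let $\mathbb F=\mathbb C$. Let $w_1,\dots,w_d$ be nonnegative weights with positive integrals and finite moments, supported on disjoint intervals numbered from left to right. Give $P\in\mathcal H_{n,d}$ a density proportional to $\prod_{j,i}w_j(\lambda_i^{(j)})$. Then the eigenvalues of $P$ form the Angelesco ensemble of these weights with multi-index $(n,\dots,n)$. In particular, they form a determinantal point process, and $\mathbb E\det P(\lambda)$ is the corresponding type II multiple orthogonal polynomial.*

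*Proof.* By (3.2), the eigenvalue density is [13, (4.8)]. The last two assertions are proved for that density in [13, §3]. ∎

**Remark 3.1.**

1. Neither the monic normalization nor the choice of subspaces matters. Fix a leading coefficient $A\succ0$ and any nested subspaces. Choose $X$ with $X^{\rm H}AX=I$ whose leading columns span these subspaces. The map $P\mapsto X^{\rm H}PX$ reduces this case to ours and multiplies $dP$ by a constant.
2. Independence can fail over $\mathbb R$. For $n=d=2$ and $\chi=\det P$, (3.1) gives the two Ritz values $\mu^-<\mu^+$ a conditional density proportional to $(\mu^+-\mu^-)|\chi(\mu^-)\chi(\mu^+)|^{-1/2}$ on a rectangle. This is not a product.
3. Independence comes from averaging over all polynomials with the given spectrum. For one fixed diagonal quadratic of order 2, the pairs $(\mu^-,\mu^+)$ from all one-dimensional subspaces fill only a curve.

### 3.2 Proofs of Theorems 3.1 and 3.2

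We add one row and column at a time. Given $P$ of order $m$, consider

$$\widehat P(\lambda)=\begin{bmatrix}P(\lambda)&b(\lambda)\\ b^*(\lambda)&a(\lambda)\end{bmatrix},\qquad b(\lambda)=\sum_{k=0}^{d-1}\lambda^kb_k,\quad b^*(\lambda)=\sum_{k=0}^{d-1}\lambda^kb_k^{\rm H},$$

where $b_k\in\mathbb F^m$ and $a$ is a real monic polynomial of degree $d$. The differential of a polynomial denotes Lebesgue measure on its free coefficients, so that $d\widehat P=dP\,da\,db$.

**Lemma 3.1.** *Let $P\in\mathcal H_{m,d}$ have distinct eigenvalues $\boldsymbol\mu$.*

1. *Let $\hat{\boldsymbol\mu}\in\mathcal I(\boldsymbol\mu)$. The pairs $(a,b)$ for which $\det\widehat P$ has zeros $\hat{\boldsymbol\mu}$ are parametrized bijectively by $dm$ scalars of modulus one in $\mathbb F$. All these $\widehat P$ are hyperbolic.*
2. *For every $h$,*

$$\int_{\{(a,b):\,\widehat P\text{ hyperbolic}\}}h(\boldsymbol\lambda(\widehat P))\,da\,db=\kappa_\beta^{dm}\int_{\mathcal I(\boldsymbol\mu)}h(\hat{\boldsymbol\mu})\,\frac{\Delta(\hat{\boldsymbol\mu})}{\Delta(\boldsymbol\mu)}\,R(\boldsymbol\mu,\hat{\boldsymbol\mu})^{\beta/2-1}\,d\hat{\boldsymbol\mu}.\tag{3.3}$$

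*Proof.* Let $\chi=\det P$ and $\hat\chi=\det\widehat P$. With the notation of Lemma 2.2, put $z_i=u_i^{\rm H}b(\mu_i)$ and $r_i=|z_i|^2$. By (2.1), the Schur complement of $P$ in $\widehat P$ is

$$s(\lambda):=\frac{\hat\chi(\lambda)}{\chi(\lambda)}=a-b^*P^{-1}b=\omega(\lambda)-\sum_{i=1}^{dm}\frac{\epsilon_ir_i}{\lambda-\mu_i}.\tag{3.4}$$

Here $a-\omega$ is the polynomial part of $b^*P^{-1}b$. It is real, has degree at most $d-2$, and does not depend on $a$. The vector $z$ is $Z^{\rm H}$ applied to the stacked vectors $b_0,\dots,b_{d-1}$. Since $|\det Z|=1$, the map $(a,b)\mapsto(\omega,z)$ is a bijection that preserves Lebesgue measure.

By partial fractions, (3.4) is a bijection between real monic $\hat\chi$ of degree $d(m+1)$ and pairs $(\omega,r)$ with $\omega$ real monic of degree $d$ and $r\in\mathbb R^{dm}$. Explicitly,

$$r_i=-\epsilon_i\,\hat\chi(\mu_i)/\chi'(\mu_i).\tag{3.5}$$

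For item 1, let $\hat\chi$ have zeros $\hat{\boldsymbol\mu}\in\mathcal I(\boldsymbol\mu)$. If $\mu_i$ is of type $j$, then to its right $\hat\chi$ has $d-j+1$ more zeros than $\chi$. Thus $\hat\chi(\mu_i)/\chi'(\mu_i)$ has sign $-\epsilon_i$, and $r_i>0$. So $\hat\chi$ determines $\omega$ and the nonzero moduli $|z_i|$, and it leaves the phases $z_i/|z_i|$ free.

To see that $\widehat P$ is hyperbolic, choose $t_j\in(\hat\mu^{(j)}_{m+1},\hat\mu_1^{(j+1)})$. Lemma 2.1 gives $(-1)^{d-j}P(t_j)\succ0$. To the right of $t_j$, $\hat\chi$ has $d-j$ more zeros than $\chi$, so $(-1)^{d-j}s(t_j)>0$. Hence $(-1)^{d-j}\widehat P(t_j)\succ0$, and Theorem 2.1 applies.

For item 2, we first prove the converse. Suppose that $\widehat P$ is hyperbolic, with separators $t_j$, and that all $z_i\ne0$. The $t_j$ are also separators of $P$. On $(t_{j-1},t_j)$, the function $(-1)^{d-j}s$ is negative near the left end and positive near the right end. At each of the $m$ poles in this interval, (3.4) shows that it tends to $+\infty$ from the left and to $-\infty$ from the right. It therefore has a zero in each of the $m+1$ subintervals cut out by the poles. These zeros exhaust the $d(m+1)$ zeros of $\hat\chi$, so $\boldsymbol\lambda(\widehat P)\in\mathcal I(\boldsymbol\mu)$.

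The pairs with some $z_i=0$ form a null set, so it remains to compute the Jacobian. Integrating out the phase turns $dz_i$ into $\kappa_\beta r_i^{\beta/2-1}dr_i$. Since $\prod_i|\chi'(\mu_i)|=\Delta(\boldsymbol\mu)^2$, (3.5) gives $\prod_ir_i=R(\boldsymbol\mu,\hat{\boldsymbol\mu})$.

Write $\hat\chi=\omega\chi+\varrho$ with $\deg\varrho<dm$. The map $\hat\chi\mapsto(\omega,\varrho)$ is unit triangular in the coefficients. The evaluation map $\varrho\mapsto(\varrho(\mu_i))_i$ has determinant $\Delta(\boldsymbol\mu)$, and $\varrho(\mu_i)=-\epsilon_i\chi'(\mu_i)r_i$. Hence

$$d\hat\chi=\Delta(\boldsymbol\mu)^{-1}\Delta(\boldsymbol\mu)^2\,d\omega\,dr=\Delta(\boldsymbol\mu)\,d\omega\,dr .$$

The map from ordered simple real zeros to coefficients gives $d\hat\chi=\Delta(\hat{\boldsymbol\mu})\,d\hat{\boldsymbol\mu}$. Together these identities yield (3.3). ∎

*Proof of Theorem 3.1.* Item 1 follows by applying item 1 of Lemma 3.1 for $m=1,\dots,n-1$.

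For item 2 we use induction on $n$. For $n=1$, (3.1) is the identity $dP=\Delta(\boldsymbol\mu_1)\,d\boldsymbol\mu_1$ just used. If (3.1) holds for order $n-1$, then almost every $P_{n-1}\in\mathcal H_{n-1,d}$ has distinct eigenvalues. Fix such a $P_{n-1}$ and integrate over the border by (3.3). Then integrate over $P_{n-1}$ by the induction hypothesis. The factors $\Delta(\boldsymbol\mu_{n-1})$ cancel, and (3.1) results. ∎

*Proof of Theorem 3.2.* Let $\boldsymbol\lambda$ be strictly increasing. In a pattern with $\boldsymbol\mu_n=\boldsymbol\lambda$, all entries of type $j$ lie in $[\lambda_1^{(j)},\lambda_n^{(j)}]$. So the ordering between different types is automatic, and these patterns form the product $\prod_j\mathrm{GT}(\lambda^{(j)})$. By (3.1) with $\beta=2$, the conditional density is constant on this product. This proves item 1.

Integrating the Vandermonde determinant column by column gives $\int_{y\lhd x}\Delta(y)\,dy=\Delta(x)/m!$ for increasing $x\in\mathbb R^{m+1}$. Hence $\mathrm{GT}(x)$ has volume $\Delta(x)/\prod_{k<n}k!$ for $x\in\mathbb R^n$. Thus (3.1) assigns to $\boldsymbol\lambda$ the density $c_n^d\,\Delta(\boldsymbol\lambda)\prod_j\Delta(\lambda^{(j)})$, which is (3.2).

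Item 2 follows from item 1, because the Ritz values of $H_j$ are uniform on $\mathrm{GT}(\lambda^{(j)})$ [6].

For item 3, the sum of the entries of $\boldsymbol\mu_k$ is the trace of the leading $k\times k$ block of $-A_{d-1}$. By item 2, the diagonals of $-A_{d-1}$ and $\sum_jH_j$ have the same conditional law. Both matrices have unitarily invariant conditional laws. Diagonalizing an arbitrary Hermitian $T$, we find that $-\operatorname{tr}(TA_{d-1})$ and $\operatorname{tr}(T\sum_jH_j)$ have the same conditional law. So the two matrices have the same characteristic function. ∎

## 4 Volumes and the spectral gap

In this section $d=2$, $Q(\lambda)=\lambda^2I+\lambda B+C$, $dQ=dB\,dC$, and $\mathbb F$ is either field. The function $t\mapsto\lambda_{\max}(Q(t))$ is convex, so by Lemma 2.1 the *gap* $(\lambda_n^-,\lambda_1^+)$ is exactly $\{t:Q(t)\prec0\}$.

We recall the matrix gamma and beta integrals [10, Chapter VII], [16], valid for $p,q>\nu-1$:

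$$\Gamma_n(p):=\int_{W\succ0}e^{-\operatorname{tr}W}(\det W)^{p-\nu}dW=\pi^{\beta n(n-1)/4}\prod_{i=0}^{n-1}\Gamma\Big(p-\frac{\beta i}2\Big),$$

$$\mathrm{Be}_n(p,q):=\int_{0\prec T\prec I}(\det T)^{p-\nu}\det(I-T)^{q-\nu}dT=\frac{\Gamma_n(p)\Gamma_n(q)}{\Gamma_n(p+q)}.\tag{4.1}$$

### 4.1 Main results

Let $\mathcal J_n$ be the set of $Q\in\mathcal H_{n,2}$ with all eigenvalues in $(0,1)$.

**Theorem 4.1.** *Let $p,q>\nu-1$, and set*

$$K=\frac{\Gamma_n(p)\Gamma_n(q)\Gamma_n(\nu)}{\Gamma_n(p+q+\nu)},\qquad L=(n+1)\,\frac{\mathrm{Be}\big((n+1)p,(n+1)q\big)}{\mathrm{Be}(p,q)} .$$

*Then*

$$\int_{\mathcal J_n}\det Q(0)^{p-\nu}\det Q(1)^{q-\nu}\,dQ=KL.\tag{4.2}$$

*If $Q\in\mathcal J_n$ is random with density proportional to this integrand, then for $0<t<1$*

$$\Pr(\lambda_n^-<t<\lambda_1^+)=\frac{t^{np}(1-t)^{nq}}{L},\qquad \mathbb E\gamma=\frac{\mathrm{Be}(np+1,nq+1)}L.\tag{4.3}$$

*The density of $\lambda_1^+$ is $n(p+q)L^{-1}t^{np-1}(1-t)^{nq-1}\,\mathbb E[t-\xi]_+$, where $\xi$ has the $\mathrm{Beta}(p,q)$ distribution.*

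A hyperbolic quadratic is overdamped exactly when $\lambda_n^+\le0$ [14, Theorem 2.1].

**Corollary 4.1.** *The set of monic overdamped quadratics of order $n$ with all eigenvalues in $[-1,0]$ has volume*

$$(n+1)\,\frac{\mathrm{Be}\big((n+1)\nu,(n+1)\nu\big)}{\mathrm{Be}(\nu,\nu)}\cdot\frac{\Gamma_n(\nu)^3}{\Gamma_n(3\nu)} .$$

*For a uniformly random member of this set, $\mathbb E\gamma\sim\sqrt{\pi/(2\beta)}\;n^{-3/2}$ as $n\to\infty$.*

*Proof.* Up to a null set, this set is the image of $\mathcal J_n$ under the measure preserving map $Q(\lambda)\mapsto Q(-\lambda)$. Take $p=q=\nu$ in Theorem 4.1. For the asymptotics, insert $\mathrm{Be}(x,x)\sim2^{1-2x}\sqrt{\pi/x}$ into (4.3) to get $\mathbb E\gamma\sim\sqrt{\pi/\nu}/(2n)$, and use $\nu\sim\beta n/2$. ∎

**Corollary 4.2.** *Let $a,b>0$, $p=a+n-1$, $q=b+n-1$, and let $L$ be as in Theorem 4.1. Over the region $0<x_1<\dots<x_n<y_1<\dots<y_n<1$,*

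$$\begin{aligned}\int\Delta(x)^2\Delta(y)^2\prod_{i,l=1}^n(y_l-x_i)&\prod_{i=1}^n(x_iy_i)^{a-1}\big[(1-x_i)(1-y_i)\big]^{b-1}dx\,dy\\&=L\prod_{i=0}^{n-1}\frac{(i!)^3\,\Gamma(a+i)\,\Gamma(b+i)}{\Gamma(a+b+2n-1+i)}.\end{aligned}\tag{4.4}$$

*Proof.* Take $\mathbb F=\mathbb C$, so that $\nu=n$. The numbers $\det Q(0)$ and $\det Q(1)$ are the products of $\lambda$ and of $1-\lambda$ over all eigenvalues $\lambda$. By (3.2) and (4.2), the integral equals $KL/c_n^2$, which is the right-hand side. ∎

The squares of the $2n$ eigenvalues of $Q$ sum to $\operatorname{tr}B^2-2\operatorname{tr}C$. We therefore define the *Gaussian ensemble* by the density proportional to

$$\exp\Big(-\frac12\sum_{i}\big[(\lambda_i^-)^2+(\lambda_i^+)^2\big]\Big)=\exp\Big(-\frac12\operatorname{tr}B^2+\operatorname{tr}C\Big)\quad\text{on }\mathcal H_{n,2}.\tag{4.5}$$

**Theorem 4.2.** *Let $Z_0=(2\pi)^{n/2}\pi^{\beta n(n-1)/4}\Gamma_n(\nu)$. The integral of (4.5) over $\mathcal H_{n,2}$ is $\sqrt{n+1}\,Z_0$. In the Gaussian ensemble, over either field, the following hold.*

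1. *$\Pr(\lambda_n^-<t<\lambda_1^+)=e^{-nt^2/2}/\sqrt{n+1}$ for all real $t$, and $\mathbb E\gamma=\sqrt{2\pi/(n(n+1))}$.*
2. *The density of $\lambda_1^+$ is $n(n+1)^{-1/2}e^{-nt^2/2}\,\mathbb E[t+\xi]_+$, where $\xi$ is standard normal.*
3. *$\Pr(\varsigma_{\min}>x)=e^{-nx^2/4}$ for $x\ge0$. In particular, $\mathbb E\varsigma_{\min}=\sqrt{\pi/n}$.*
4. *$\Pr(\varsigma_{\min}\le\delta\sqrt n\,\gamma)\le3\delta^{2/3}$ for every $\delta>0$.*

**Remark 4.1.** The spectral norm bound of [14, Theorem 4.1] is stated in terms of $\varsigma_{\min}$, and the unitarily invariant norm bound of [14, Theorem 4.2] in terms of $\gamma$. It is noted there that $\varsigma_{\min}\ge\gamma$ and that the inequality can be strict. In the Gaussian ensemble, the ratio of the two means is exactly $\sqrt{(n+1)/2}$. By item 4, the ratio itself is at least of order $\sqrt n$ with high probability. Item 3 parallels Edelman's exact law [9] for the smallest eigenvalue of a square complex Wishart matrix.

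### 4.2 Integration along the edge of the gap

For real $t$, expand $Q$ about $t$:

$$Q_{t,D,W}(\lambda)=(\lambda-t)^2I+(\lambda-t)D-W,\qquad D=Q'(t),\quad W=-Q(t).\tag{4.6}$$

For fixed $t$ we have $dQ=dD\,dW$, and $t$ lies in the gap if and only if $W\succ0$. Integrals over the set of $Q$ whose gap contains $t$ are therefore easy. To integrate over all of $\mathcal H_{n,2}$, each $Q$ must be counted only once, and we count it at the endpoint $t=\lambda_1^+$. The argument is of Kac–Rice type, but it needs only a change of variables on the line.

Write $W=Y+cI$ with $\operatorname{tr}Y=0$, and normalize Lebesgue measure $dY$ so that $dW=dY\,dc$. Let $\sigma$ be the image of $dY$ under $Y\mapsto S=Y-\lambda_{\min}(Y)I$. It is a measure on the singular positive semidefinite matrices. For $n=1$ it is the unit mass at $0$. By construction,

$$\int_{W\succ0}h(W)\,dW=\int_0^\infty\!\!\int h(S+sI)\,d\sigma(S)\,ds,\qquad \sigma(\theta E)=\theta^{N-1}\sigma(E)\quad(\theta>0).\tag{4.7}$$

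For $\sigma$-almost every $S$, the kernel of $S$ is spanned by a single unit vector $v_S\in\mathbb F^n$.

**Lemma 4.1.** *For every $f$ on $\mathcal H_{n,2}$,*

$$\int_{\mathcal H_{n,2}}f(Q)\,dQ=\int_{\mathbb R}\int\!\!\int_{\mathbb H_n}f(Q_{t,D,S})\,[v_S^{\rm H}Dv_S]_+\,dD\,d\sigma(S)\,dt .\tag{4.8}$$

*Whenever $S$ has a one-dimensional kernel and $v_S^{\rm H}Dv_S>0$, the quadratic $Q_{t,D,S}$ is hyperbolic and has $\lambda_1^+=t$.*

*Proof.* Write $C=C_0+cI$ with $\operatorname{tr}C_0=0$, and fix $B$ and $C_0$. The function
$$\phi(t)=\lambda_{\max}(t^2I+tB+C_0)$$
is strictly convex and tends to $+\infty$ as $|t|\to\infty$. By Theorem 2.1, $Q$ is hyperbolic if and only if $c<-\min\phi$. In that case $\lambda_1^+$ is the larger solution of $\phi(t)=-c$.

To the right of its minimizer, $\phi$ is increasing and locally Lipschitz. To the left, $\phi'<0$ wherever it exists. So for every $h$,

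$$\int_{-\infty}^{-\min\phi}h(c)\,dc=\int_{\mathbb R}h(-\phi(t))\,[\phi'(t)]_+\,dt .$$

Apply this to the integral of $f$ over $c$, then integrate over $B$ and $C_0$, moving the $t$-integral outside. For fixed $t$, substitute $D=B+2tI$ and $Y=-C_0-tB_0$, where $B_0$ is the traceless part of $B$. This substitution preserves measure.

With $c=-\phi(t)$, the matrix $-Q(t)$ has traceless part $Y$ and smallest eigenvalue $0$. Hence $-Q(t)=Y-\lambda_{\min}(Y)I=S$, and $Q=Q_{t,D,S}$. When the eigenvalue $0$ of $S$ is simple, first order perturbation theory gives $\phi'(t)=v_S^{\rm H}Dv_S$. This proves (4.8). If $\phi'(t)>0$, then $t$ lies to the right of the minimizer, which gives the last assertion. ∎

### 4.3 Proof of Theorem 4.1

We first record a standard fact. If $T$ has density proportional to the integrand of (4.1), then

$$v^{\rm H}Tv\text{ has the }\mathrm{Beta}(p,q)\text{ distribution for every unit }v\in\mathbb F^n.\tag{4.9}$$

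To verify it, take $v=e_1$ by invariance, and write

$$T=\begin{bmatrix}\xi&\sqrt{\xi(1-\xi)}\,y^{\rm H}\\ \sqrt{\xi(1-\xi)}\,y&\ T'+(1-\xi)yy^{\rm H}\end{bmatrix}.$$

The Schur complements of the $(1,1)$ entries of $T$ and $I-T$ are $T'$ and $I-yy^{\rm H}-T'$, which do not involve $\xi$. The Jacobian of this substitution is $[\xi(1-\xi)]^{\nu-1}$. So the density of $\xi$ is proportional to $\xi^{p-1}(1-\xi)^{q-1}$.

Now let $Q$ be hyperbolic with $Q(t)\preceq0$. Then $Q\in\mathcal J_n$ if and only if $0<t<1$, $Q(0)\succ0$, and $Q(1)\succ0$. For $0<t<1$, substitute in (4.6)

$$W=t(1-t)W',\qquad D=tI-(1-t)W'-X,$$

so that

$$Q(0)=tX,\qquad Q(1)=(1-t)(I-W'-X).$$

Both matrices are positive definite exactly when $W'\prec I$ and
$$X=(I-W')^{1/2}\,T\,(I-W')^{1/2}\quad\text{with }0\prec T\prec I .$$
For fixed $t$ and $W'$ we have $dD=\det(I-W')^{\nu}dT$. Thus the integrand of (4.2), multiplied by $dD$, becomes

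$$t^{np-N}(1-t)^{nq-N}\det(I-W')^{p+q-\nu}\,(\det T)^{p-\nu}\det(I-T)^{q-\nu}\,dT.\tag{4.10}$$

First integrate over the $Q\in\mathcal J_n$ whose gap contains $t$. Here $0\prec W'\prec I$ and $dW=[t(1-t)]^NdW'$. By (4.1), the integral is

$$t^{np}(1-t)^{nq}\,\mathrm{Be}_n(p,q)\,\mathrm{Be}_n(\nu,p+q)=K\,t^{np}(1-t)^{nq}.\tag{4.11}$$

Next apply Lemma 4.1, with $W=S=t(1-t)S'$. By (4.7), $d\sigma(S)=[t(1-t)]^{N-1}d\sigma(S')$. Since $S'v_S=0$,
$$v_S^{\rm H}Dv_S=t-v_S^{\rm H}Tv_S .$$
By (4.9), the integral over $T$ contributes $\mathrm{Be}_n(p,q)\,\psi(t)$, where $\psi(t)=\mathbb E[t-\xi]_+$. This does not depend on $S'$. The integral over $S'$ contributes

$$J=\int_{S'\prec I}\det(I-S')^{p+q-\nu}\,d\sigma(S').$$

To evaluate $J$, write $W'=sI+(1-s)S'$ in the integral defining $\mathrm{Be}_n(\nu,p+q)$. Then $I-W'=(1-s)(I-S')$, and (4.7) gives

$$\mathrm{Be}_n(\nu,p+q)=J\int_0^1(1-s)^{n(p+q)-1}ds=\frac J{n(p+q)} .$$

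Consequently, the measure in (4.2) assigns to $\lambda_1^+$ the density

$$K\,n(p+q)\,t^{np-1}(1-t)^{nq-1}\psi(t).\tag{4.12}$$

It remains to integrate (4.12). We use the identity behind de Moivre's mean deviation formula [7]. With $\tau=p/(p+q)$ and $k>0$,

$$\frac{d}{dt}\big[t^{kp}(1-t)^{kq}\big]=k(p+q)(\tau-t)\,t^{kp-1}(1-t)^{kq-1}.\tag{4.13}$$

Let $F$ be the distribution function of $\xi$. Writing $t-\xi=(t-\tau)+(\tau-\xi)$ and using (4.13) with $k=1$, we get

$$\psi(t)=(t-\tau)F(t)+\frac{t^p(1-t)^q}{(p+q)\,\mathrm{Be}(p,q)} .$$

Insert this into (4.12), and integrate the first term by parts using (4.13) with $k=n$. The total mass is $K$ times

$$\int_0^1t^{np}(1-t)^{nq}F'(t)\,dt+\frac n{\mathrm{Be}(p,q)}\int_0^1t^{(n+1)p-1}(1-t)^{(n+1)q-1}dt=\frac L{n+1}+\frac{nL}{n+1}=L .$$

This proves (4.2). Dividing (4.11) and (4.12) by $KL$ gives the gap probability and the density of $\lambda_1^+$. Finally, $\mathbb E\gamma=\int_0^1\Pr(\lambda_n^-<t<\lambda_1^+)\,dt$. ∎

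### 4.4 Proof of Theorem 4.2

In (4.6) we have $B=D-2tI$ and $C=t^2I-tD-W$. Therefore

$$\tfrac12\operatorname{tr}B^2-\operatorname{tr}C=\tfrac12nt^2+\tfrac12\operatorname{tr}(D-tI)^2+\operatorname{tr}W.$$

The integral of $\exp(-\frac12\operatorname{tr}(D-tI)^2)$ over $D\in\mathbb H_n$ is $(2\pi)^{n/2}\pi^{\beta n(n-1)/4}$. Hence the quadratics whose gap contains $t$ have mass $Z_0e^{-nt^2/2}$.

Under this Gaussian weight on $D$, the number $v^{\rm H}Dv$ is normal with mean $t$ and variance $1$ for every unit $v\in\mathbb F^n$. Also, (4.7) gives $\int e^{-\operatorname{tr}S}d\sigma(S)=n\Gamma_n(\nu)$. By Lemma 4.1, the measure (4.5) assigns to $\lambda_1^+$ the density
$$nZ_0\,e^{-nt^2/2}\,\mathbb E[t+\xi]_+ .$$
With $\xi'$ an independent standard normal variable, the total mass is

$$nZ_0\sqrt{\frac{2\pi}n}\;\mathbb E\Big[\frac{\xi'}{\sqrt n}+\xi\Big]_+=nZ_0\sqrt{\frac{2\pi}n}\cdot\sqrt{\frac{n+1}{2\pi n}}=\sqrt{n+1}\,Z_0 .$$

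Normalizing gives item 2 and the gap probability in item 1. Integrating that probability over $t$ gives $\mathbb E\gamma$.

For item 3, let $s\ge0$. Replacing $C$ by $C+sI$ lowers $\varsigma(x)^2$ by $4s$ for every unit $x$. So the set $\{Q\in\mathcal H_{n,2}:\varsigma_{\min}^2>4s\}$ is the translate of $\mathcal H_{n,2}$ by $C\mapsto C-sI$. This translation multiplies (4.5) by $e^{-ns}$. Take $s=x^2/4$.

For item 4, if $\varsigma_{\min}\le\delta\sqrt n\,\gamma$, then either $\varsigma_{\min}\le\delta^{1/3}/\sqrt n$ or $\gamma\ge\delta^{-2/3}/n$. By item 3, the first event has probability at most $\delta^{2/3}/4$. By item 1 and Markov's inequality, the second has probability at most $\sqrt{2\pi}\,\delta^{2/3}$. The sum is less than $3\delta^{2/3}$. ∎

## 5 An example

The proofs of (3.2) and (4.2) are independent of each other, so (4.4) tests both.

**Example 5.1.** Let $n=2$ and $a=b=1$. Then $p=q=2$ and $L=3\,\mathrm{Be}(6,6)/\mathrm{Be}(2,2)=1/154$. The right-hand side of (4.4) is
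$$\frac1{154\cdot4!\cdot5!}=\frac1{443520}.$$

On the left-hand side, put $u=x_2-x_1$, $v=y_1-x_2$, and $w=y_2-y_1$. The integrand is

$$u^2w^2v(u+v)(v+w)(u+v+w)=u^2vw^2\big(u^2v+u^2w+2uv^2+3uvw+v^3+2v^2w+uw^2+vw^2\big).$$

Each monomial $u^iv^jw^k$ of degree 8 integrates over the simplex to $i!\,j!\,k!/12!$. The total is

$$\frac{96+144+144+216+96+144+144+96}{12!}=\frac1{443520},$$

as predicted. Thus the complex monic overdamped quadratics of order 2 with spectrum in $[-1,0]$ fill a volume of $\pi^2/443520$.

## 6 Concluding remarks

Over $\mathbb C$, the analogy between hyperbolic matrix polynomials and Hermitian matrices extends to their measure theory. Given the spectrum, a random hyperbolic polynomial from our ensembles has the Ritz values of $d$ independent Hermitian matrices. The types interact only through the repulsion of their eigenvalues in (3.2). For quadratics over either field, the total volume and the mean gap can be computed exactly. In the Gaussian and uniform ensembles, the mean gap tends to zero as the order grows.

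Several questions remain open.

- We have evaluated the total volume only for $d=2$. We do not know whether the analogue of (4.4) with three or more groups of variables has a closed form.
- Over $\mathbb R$, (3.1) gives the eigenvalue density as an integral over patterns. We have no product formula for it.
- In the Gaussian ensemble we know the mean of $\gamma$ and the law of $\lambda_1^+$, but we have not determined a limiting law for $n\gamma$.
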